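# A Short Proof of a Mountain Pass Theorem for Vector-valued Functions on $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract** Bednarczuk, Miglierina and Molho proved that a $C^1$ function $f:\mathbb R^n\to\mathbb R^m$ satisfying a mountain pass condition for the Pareto order and a vector Palais–Smale condition has a critical point, which is a limit of solutions of perturbed set-valued minimax problems. We give a short, self-contained proof of their theorem. Among the compact connected sets joining two given points, we minimize the maximum of a weighted sum of the components of $f$ plus a small multiple of the maximum of the norm. A minimizer solves the perturbed problem and contains an almost critical point. The proof uses no Ekeland-type principle, no pseudogradients and no continuity theory of set-valued maps. Under the same assumptions, it also shows that the multipliers of the critical point can be any prescribed positive numbers with sum one.

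**Keywords** Mountain pass · Minimax · Penalization · Vector optimization · Set-valued optimization

**Mathematics Subject Classifications (2020)** 49J35 · 49J53 · 58E05 · 90C29

## 1 Introduction

The mountain pass theorem [1] finds a critical point of a real-valued function at the lowest height at which two valleys can be joined. For vector-valued functions, the relevant notion of critical point comes from Pareto optimality and goes back to Smale [13]. Mountain pass theorems in this setting were obtained by Degiovanni, Lucchetti and Ribarska [6] through a deformation lemma, and by Lucchetti, Revalski and Théra [11] through scalarization and Ekeland's principle.

Bednarczuk, Miglierina and Molho [3] linked the critical point to a vector minimax problem. Let $f\in C^1(\mathbb R^n,\mathbb R^m)$, fix two distinct points $x_1,x_2\in\mathbb R^n$, and set

$$\Gamma=\{K\subset\mathbb R^n: K\text{ is compact and connected, } x_1,x_2\in K\}.$$

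The inner problem assigns to $K\in\Gamma$ the Pareto maximal frontier $\Phi(K)=\operatorname{Max}f(K)$. The outer problem minimizes $\Phi$ with respect to a set relation of Kuroiwa [10]. Under a geometrical condition $(G')$ and a Palais–Smale condition (PS), both recalled below, the main result of [3], Theorem 6.4, gives a critical point which is a limit of weakly maximal solutions of the inner problem on strict minimizers of perturbations of $\Phi$.

The proof in [3], the only one known to us, relies on the completeness of $\Gamma$ for the Hausdorff metric, a set-valued Ekeland principle, two stability theorems of vector optimization, and a continuous selection of the vector pseudogradients of [12]. The aim of this note is to prove the whole theorem without these tools. We take a weighted sum $g$ of the components of $f$ and minimize

$$\max_{x\in K}g(x)+\delta\max_{x\in K}\|x\|$$

over $\Gamma$. The second term keeps minimizing sequences bounded, so a minimizer exists. Since that term is $\delta$-Lipschitz in $K$, a minimizer solves the perturbed set-valued problem. One explicit step against $\nabla g$ then reveals an almost critical point on it. No scalar mountain pass theorem is invoked: we need only elementary facts on compact and connected sets and the mean value theorem.

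The ingredients have earlier sources.

- The limit set in Lemma 3.1 comes from Courant's finite dimensional theorem for coercive functions ([5]; see [14], Ch. II, Theorem 1.1).
- Replacing Ekeland's principle in $\mathbb R^n$ by a norm penalty is an idea of Hiriart-Urruty [9]. The radius of nearly optimal paths also plays a central role, with a different purpose, in the work of Đinh and Phạm [7].
- The passage from a scalar inequality to a set relation in Lemma 3.2 is that of [3], Lemma 3.4, in an approach which follows Ha [8].
- Testing a nearly optimal set with a small deformation is the usual step in proofs based on Ekeland's principle (see [2, 4] and [3], Theorem 5.2).

Our contribution is to combine them in a single penalized problem. In [3] a scalarization serves only to produce a set relation, from which almost criticality must then be recovered by decreasing all the components of $f$ at once. Here the scalar inequality is kept, and the ordinary gradient is enough.

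## 2 Notations and Preliminaries

We write $f=(f_1,\dots,f_m)$ and $e=(1,\dots,1)\in\mathbb R^m$. Norms are Euclidean, $f'(x)$ is the Jacobian matrix, and $d_H$ is the Hausdorff distance. For $K\in\Gamma$, the sets of maximal and weakly maximal values are

$$\Phi(K)=\operatorname{Max}f(K)=\{y\in f(K): f(K)\cap(y+\mathbb R^m_+)=\{y\}\},$$

$$\operatorname{WMax}f(K)=\{y\in f(K): f(K)\cap(y+\operatorname{int}\mathbb R^m_+)=\emptyset\}.$$

Clearly $\operatorname{Max}f(K)\subset\operatorname{WMax}f(K)$. The next three definitions are those used in [3].

**Definition 2.1** A point $x$ is *critical* for $f$ if $f'(x)(\mathbb R^n)\cap(-\operatorname{int}\mathbb R^m_+)=\emptyset$.

**Definition 2.2** Let

$$s_f(x)=\min\Big\{\Big\|\sum_{i=1}^m\mu_i\nabla f_i(x)\Big\|:\ \mu_i\ge0,\ \sum_{i=1}^m\mu_i=1\Big\}.$$

The function $f$ satisfies (PS) if a sequence $\{z_k\}$ has a convergent subsequence whenever $s_f(z_k)\to0$ and $\{f(z_k)\}\subset B+\mathbb R^m_+$ for some bounded set $B$.

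**Definition 2.3** Let $\varepsilon>0$. A set $K\in\Gamma$ is a *strict minimizer* of the perturbed map $\Phi_\varepsilon(L)=\Phi(L)+\varepsilon d_H(L,K)e$ if

$$\Phi(L)+\varepsilon d_H(L,K)e\not\subset\Phi(K)-\mathbb R^m_+\quad\text{for every }L\in\Gamma,\ L\ne K.$$

The geometrical condition in [3], Theorem 6.4, asks for a number $\gamma>0$ such that

$$\operatorname{WMax}f(K)\subset f(x_i)+\gamma e+\mathbb R^m_+\quad\text{for every }K\in\Gamma,\ i=1,2.\tag{$G'$}$$

We shall need only its consequence

$$\operatorname{WMax}f(K)\subset f(x_i)+\operatorname{int}\mathbb R^m_+\quad\text{for every }K\in\Gamma,\ i=1,2.\tag{$G$}$$

### 2.1 Weighted Sums

From now on we fix $\lambda\in\operatorname{int}\mathbb R^m_+$ with $\langle\lambda,e\rangle=1$, for instance $\lambda=e/m$. We put

$$g(x)=\langle\lambda,f(x)\rangle,\qquad a=\max\{g(x_1),g(x_2)\},$$

and, for $K\in\Gamma$,

$$M(K)=\max_{x\in K}g(x),\qquad R(K)=\max_{x\in K}\|x\|.$$

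*Remark 2.4* Since $\langle\lambda,p\rangle>0$ for every $p\in\mathbb R^m_+\setminus\{0\}$, the following facts hold.

1. If $z\in K$ and $g(z)=M(K)$, then $f(z)\in\Phi(K)$. Indeed, a point $x\in K$ with $f(x)-f(z)\in\mathbb R^m_+\setminus\{0\}$ would have $g(x)>g(z)$.
2. Under $(G)$, we have $M(K)>a$ for every $K\in\Gamma$. Indeed, for $z$ as above, $f(z)-f(x_i)\in\operatorname{int}\mathbb R^m_+$ for $i=1,2$.
3. If $\nabla g(x)=0$, then $x$ is critical for $f$, because $\langle\lambda,f'(x)u\rangle=0$ for every $u\in\mathbb R^n$.

Moreover, taking $\mu=\lambda$ in Definition 2.2 gives $s_f(x)\le\|\nabla g(x)\|$.

## 3 A Penalized Minimax Problem

For $\delta>0$ we consider the problem

$$\min_{K\in\Gamma}\ \big(M(K)+\delta R(K)\big).\tag{$P_\delta$}$$

The two lemmas of this section use only the continuity of $f$. The first one provides a solution.

**Lemma 3.1** *For every $\delta>0$, problem $(P_\delta)$ has a solution.*

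*Proof* The family $\Gamma$ contains the segment $[x_1,x_2]$, and $M\ge g(x_1)$ on $\Gamma$. Hence the infimum $\beta$ in $(P_\delta)$ is finite, and $R$ is bounded along a minimizing sequence $\{L_k\}$. Passing to a subsequence, we have $R(L_k)\to r$ for some $r$, and so $M(L_k)\to\beta-\delta r$. Set

$$C_k=\operatorname{cl}\bigcup_{j\ge k}L_j,\qquad K=\bigcap_{k}C_k.$$

The sets $C_k$ are compact and decreasing. They are connected, because every $L_j$ is connected and contains $x_1$. Therefore $K$ is connected: two disjoint open sets covering $K$ cover some $C_k$ by compactness, so they cannot both meet $K$. Thus $K\in\Gamma$.

By continuity, $M(K)\le\sup_{j\ge k}M(L_j)$ and $R(K)\le\sup_{j\ge k}R(L_j)$ for every $k$. Letting $k\to\infty$, we get $M(K)+\delta R(K)\le\beta$. $\square$

The second lemma takes the place of the set-valued variational principle.

**Lemma 3.2** *A solution $K$ of $(P_\delta)$ is a strict minimizer of $\Phi_\varepsilon$ for every $\varepsilon>\delta$.*

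*Proof* Let $L\in\Gamma$, $L\ne K$, and put $d=d_H(L,K)>0$. Since $R(L)\le R(K)+d$, the minimality of $K$ gives

$$M(K)\le M(L)+\delta d<M(L)+\varepsilon d.$$

Choose $y\in L$ with $g(y)=M(L)$. By Remark 2.4, the vector $w=f(y)+\varepsilon de$ belongs to $\Phi(L)+\varepsilon de$. We have $\langle\lambda,w\rangle=M(L)+\varepsilon d>M(K)$, whereas $\langle\lambda,\cdot\rangle\le M(K)$ on $\Phi(K)-\mathbb R^m_+$. Hence $w\notin\Phi(K)-\mathbb R^m_+$. $\square$

## 4 Almost Critical Points

We now show that, under $(G)$, the gradient of $g$ is small at one of the highest points of any solution of $(P_\delta)$.

**Lemma 4.1** *Let $(G)$ hold and let $K$ be a solution of $(P_\delta)$. Then there is $z\in K$ such that $g(z)=M(K)$ and $\|\nabla g(z)\|\le2\delta$.*

*Proof* By Remark 2.4, $M(K)>a$. For $x\in K$ define

$$v(x)=\frac{\max\{g(x)-a,0\}}{M(K)-a}\cdot\frac{\nabla g(x)}{\delta+\|\nabla g(x)\|}.$$

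The field $v$ is continuous, $\|v\|\le1$, and $v(x_1)=v(x_2)=0$. So, for $t>0$, the set $K_t=\{x-tv(x):x\in K\}$ belongs to $\Gamma$ and $R(K_t)\le R(K)+t$. The minimality of $K$ gives $M(K_t)\ge M(K)-\delta t$. Hence there is $z_t\in K$ such that

$$g\big(z_t-tv(z_t)\big)\ \ge\ M(K)-\delta t\ \ge\ g(z_t)-\delta t.\tag{1}$$

Applying the mean value theorem to the outer terms of (1), we find $\xi_t$ with $\|\xi_t-z_t\|\le t$ and

$$\langle\nabla g(\xi_t),v(z_t)\rangle\le\delta.\tag{2}$$

Since $K$ is compact, $z_t$ converges to some $z\in K$ along a sequence of values $t\to0^+$. In the limit, the first inequality in (1) gives $g(z)=M(K)$. The first factor of $v(z)$ therefore equals $1$, and (2) gives

$$\|\nabla g(z)\|^2\le\delta\big(\delta+\|\nabla g(z)\|\big).$$

This implies $\|\nabla g(z)\|\le2\delta$. $\square$

## 5 The Mountain Pass Theorem

We can now prove the main result. Since $(G')$ implies $(G)$ and maximal values are weakly maximal, it contains Theorem 6.4 of [3].

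**Theorem 5.1** (Mountain Pass Theorem) *Let $f\in C^1(\mathbb R^n,\mathbb R^m)$ satisfy $(G)$ and* (PS). *Then $f$ has a critical point $c$ with the following property. For every sequence $\{\varepsilon_j\}$ of positive numbers tending to $0$, there are sets $\tilde K_{\varepsilon_j}\in\Gamma$ and points $x_{\varepsilon_j}\in\tilde K_{\varepsilon_j}$ such that*

1. *$\tilde K_{\varepsilon_j}$ is a strict minimizer of $\Phi_{\varepsilon_j}(L)=\Phi(L)+\varepsilon_jd_H(L,\tilde K_{\varepsilon_j})e$ for every $j$;*
2. *$f(x_{\varepsilon_j})\in\operatorname{Max}f(\tilde K_{\varepsilon_j})\subset\operatorname{WMax}f(\tilde K_{\varepsilon_j})$ for every $j$;*
3. *$x_{\varepsilon_j}\to c$.*

*Moreover, for any given $\lambda\in\operatorname{int}\mathbb R^m_+$ with $\langle\lambda,e\rangle=1$, the point $c$ can be chosen so that*

$$\sum_{i=1}^m\lambda_i\nabla f_i(c)=0,\qquad\langle\lambda,f(c)\rangle=\inf_{K\in\Gamma}\max_{x\in K}\langle\lambda,f(x)\rangle.\tag{3}$$

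*Proof* Take positive numbers $\delta_k\to0$. By Lemmas 3.1 and 4.1, there are solutions $K^k$ of $(P_{\delta_k})$ and points $z_k\in K^k$ such that

$$g(z_k)=M(K^k),\qquad s_f(z_k)\le\|\nabla g(z_k)\|\le2\delta_k.$$

By Remark 2.4, $f(z_k)\in\operatorname{Max}f(K^k)$, so $(G)$ gives $f(z_k)\in f(x_1)+\mathbb R^m_+$. By (PS), after passing to a subsequence and relabelling, $z_k\to c$. Then $\nabla g(c)=0$, and $c$ is critical for $f$.

For $\varepsilon>0$, let $k(\varepsilon)$ be the first index $k$ with $\delta_k<\varepsilon$, and set

$$\tilde K_\varepsilon=K^{k(\varepsilon)},\qquad x_\varepsilon=z_{k(\varepsilon)}.$$

Assertion 1 follows from Lemma 3.2, and assertion 2 has already been checked. Since $k(\varepsilon)>N$ whenever $\varepsilon\le\min\{\delta_1,\dots,\delta_N\}$, we have $k(\varepsilon_j)\to\infty$, which proves assertion 3.

Finally, for every $L\in\Gamma$ the minimality of $K^k$ yields

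$$\inf_\Gamma M\le g(z_k)\le M(L)+\delta_kR(L).\tag{4}$$

Hence $g(z_k)\to\inf_\Gamma M$. Together with $\nabla g(c)=0$, this proves (3). $\square$

*Remark 5.2* The proof in [3] ends with the extraction of a convergent subsequence. The choice of $k(\varepsilon)$ above makes the whole sequence $\{x_{\varepsilon_j}\}$ converge, to a point which does not depend on $\{\varepsilon_j\}$, as the statement requires. If $(G')$ holds, assertions 2 and 3 also give $f(c)\in f(x_i)+\gamma e+\mathbb R^m_+$ for $i=1,2$, so that $c\notin\{x_1,x_2\}$.

*Remark 5.3* Theorem 5.2 of [3] finds, under $(G')$ and for $0<\varepsilon<1/2$, an almost critical point on every strict minimizer of $\Phi_\varepsilon$. We neither use nor reprove that auxiliary result. For the mountain pass theorem it is enough to treat the strict minimizers that we construct.

We close with the scalar case. Condition (PS) was used once, for the sequence $\{z_k\}$, and (4) shows that $g(z_k)\to\inf_\Gamma M$ regardless of it. When $m=1$, it can therefore be replaced by the usual Palais–Smale condition at the minimax level, or by the coercivity of $f$. The same argument thus proves the classical finite dimensional mountain pass theorem, including the version recalled in [3], Theorem 6.6.
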